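# May's criterion and nonlinear relaxation in large Lotka–Volterra systems with niche overlap and non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the spectrum of a non-reciprocal random interaction matrix controls Lotka–Volterra dynamics far from equilibrium. The number of species tends to infinity before time does, and the edge of the bulk spectrum is defined by mean-square linear decay. For sign-symmetric, delocalised ensembles whose small subcommunities are dissipative, we show that Volterra's Lyapunov argument needs only a trace version of its usual positivity condition. We then prove that, for a symmetric part with arbitrary bounded spectrum plus free elliptic noise, this condition coincides with May's criterion. For these ensembles, linear stability of the species pool implies relaxation to one equilibrium from all i.i.d. initial abundances that are bounded, bounded away from zero and independent of the interactions. The asymmetrically diluted Hopfield-like model of Rozas Garcia, Crumpton and Galla is of this type. For that model we also construct the predicted equilibrium throughout the predicted stable phase, and prove that it recovers from large random disturbances of the survivors. The bulk edge of the reduced interaction matrix reaches the axis exactly at the predicted phase boundary. Relaxation with all species initially present is proved only where the whole pool is linearly stable.

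## I. Introduction

May proposed to judge the stability of a large ecosystem from the eigenvalues of a random interaction matrix [1]. This leaves two gaps. The Jacobian of a population model involves the equilibrium abundances as well as the interactions. Moreover, even the correct Jacobian describes only infinitesimal disturbances.

The classical nonlinear theory closes both gaps under a stronger hypothesis. If the interaction matrix has a positive definite symmetric part, possibly after a diagonal rescaling, then Volterra's function gives global convergence [2]. Rigorous results on large random Lotka–Volterra systems rest on this hypothesis [3–5]. For non-reciprocal interactions it can fail in an open range of parameters where May's criterion holds. Dynamic mean-field theory reaches further, but it assumes that a fixed point is attained and then tests it against small perturbations [6].

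Rozas Garcia, Crumpton and Galla [7] applied that theory to interactions generated by binary traits and diluted asymmetrically. Their matrices are non-normal, with spectra that can look triangular or split in two. They predicted a phase boundary, and conjectured from simulations that the bulk spectrum of the interactions among survivors reaches the axis there. They also suggested that this spectrum can be used to carry May's approach over to feasible equilibria.

We prove three results, all with $N\to\infty$ taken before $t\to\infty$.

1. For the mean-field ensembles of Sec. II, Volterra's positivity condition need only be checked in trace, on polynomials in the interaction matrix. It then gives relaxation from positive i.i.d. initial data independent of the matrix (Theorem 1).
2. For a symmetric part with any bounded spectrum plus free elliptic noise, the best constant in this condition is exactly the bulk edge (Theorem 2). May's criterion is therefore a nonlinear criterion for these ensembles.
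3. In the diluted model of [7], the predicted equilibrium exists in the whole predicted stable phase. It recovers from finite random disturbances whenever the species present after the disturbance are few enough to satisfy May's criterion. The survivors always are, with a margin that vanishes at the boundary (Theorem 3).

Several earlier works are close to these statements. Gibbs *et al.* and Stone argued that abundances do not affect linear stability in large random systems [8]. Baron *et al.* calculated the reduced spectrum of the Gaussian model [9]. Giral Martínez derived the mean-field equations for rotationally invariant ensembles and, for symmetric ones, found that the survivors have the bulk spectrum of a random subcommunity [10]. These are non-rigorous calculations and concern linear stability. Our main external input is the state-evolution theorem of Dudeja, Sen and Lu [11], which builds on [12].

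Sec. II gives the definitions. Secs. III, IV and V prove the three theorems in turn, and Sec. VI discusses what remains open. Technical steps are in the appendices.

## II. Model definitions

We consider
$$\dot x_i=x_i\,[K_i-(Ax)_i],\qquad i=1,\dots,N. \tag{1}$$
Stable eigenvalues of $A$ thus have positive real part. We write $\|x\|_N^2=N^{-1}\sum_i x_i^2$, and "w.h.p." means with probability tending to one as $N\to\infty$.

The *niche-overlap model* of [7] is
$$A_{ii}=u>0,\qquad A_{ij}=\frac{c_{ij}}{cN}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu\quad(i\ne j). \tag{2}$$
The traits $\xi_i^\mu$ are independent fair signs. The pairs $(c_{ij},c_{ji})\in\{0,1\}^2$ are independent of each other and of the traits, with means $c\in(0,1)$ and correlation coefficient $\Gamma$. We assume $P/N\to p=\alpha c>0$ and put $s=\alpha(1-c)$.

More generally, we call $A$ a *mean-field ensemble* if the following hold.

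- **(A1)** The law of $A$ is invariant under $A\mapsto DAD$ for all diagonal sign matrices $D$.
- **(A2)** For some constant $L$, w.h.p. $\|A\|\le L$. For each polynomial $M$ in $A$ and $A^T$, $N^{-1}\operatorname{tr}M$ converges in probability to a constant $\tau(M)$. For each $\epsilon>0$, w.h.p. all entries of $M-(N^{-1}\operatorname{tr}M)I$ have modulus at most $N^{-1/2+\epsilon}$.
- **(A3)** For some $\epsilon_0,c_0>0$, w.h.p. $x\cdot Ax\ge c_0|x|^2$ for all $x$ with at most $\epsilon_0N$ non-zero entries.

Appendix A verifies these conditions for (2). They also hold for $OBO^T$, where $O$ is Haar orthogonal and $B$ is bounded, with convergent $*$-moments and positive limiting normalised trace.

Write $a,a^*$ for the limits of $A,A^T$, and $u=\tau(a)$. Let $H$ be the completion of the real polynomials in $a$ alone, with inner product $\langle f,f'\rangle=\tau(ff'^*)$. Let $H_0$ be the orthogonal complement of $1$. We define two margins,
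$$\lambda=-\limsup_{t\to\infty}\frac1t\log\|e^{-ta}\|_H,\qquad \delta=\inf_{0\ne f\in H}\frac{\langle f,af\rangle}{\|f\|_H^2}. \tag{3}$$

The *May margin* $\lambda$ is the decay rate of a random vector under $\dot y=-Ay$. It is our definition of the bulk edge. Schur's inequality shows that, for each $\epsilon>0$, all but $o(N)$ eigenvalues have real part at least $\lambda-\epsilon$.

The *Volterra margin* $\delta$ tests positivity of $A$ on the Krylov space of a random vector. Differentiating $\|e^{-ta}\|_H^2$ gives $\delta\le\lambda$. The inequality can be strict: a Haar rotation of $uI+\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$ has $\lambda=u$ and $\delta=u-1/\sqrt8$.

A sequence of random vectors $x^*\ge0$ is an *asymptotic equilibrium* if $\|\min(x^*,Ax^*-K)\|_N\to0$ in probability. This expresses both stationarity and resistance to invasion. A solution of (1) *relaxes to* $x^*$ if:

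- **(R1)** For each $T$, it exists on $[0,T]$ w.h.p., and $\int_0^T\|x(t)-x^*\|_N^2\,dt$ converges in probability to a constant $j(T)$, with $j(\infty)<\infty$.
- **(R2)** For each $\epsilon>0$ and each sufficiently large $t$, w.h.p. $N^{-1}\sum_i|x_i(t)-x_i^*|<\epsilon$.

## III. Mean-field analysis and stability

Throughout this section $A$ is a mean-field ensemble. Each species carries a data vector $\zeta_i$. These vectors are i.i.d. copies of a fixed bounded vector $\zeta$, independent of $A$.

### A. The limit space

**Proposition 1.** *There is a probability space carrying $\zeta$ whose $L^2$ space $\mathcal H$ has the following properties.*

*(i) $\mathcal H=\mathcal K\oplus\mathcal G$, where $\mathcal G$ consists of centred, jointly Gaussian variables independent of $\zeta$. Moreover $\mathcal H=H\otimes\mathcal K$, with $1\otimes k=k$ and $H_0\otimes\mathcal K=\mathcal G$.*

*(ii) Each $U\in\mathcal H$ has a realisation by random vectors $U^N\in\mathbb R^N$, defined up to errors that vanish in $\|\cdot\|_N$ in probability. The joint empirical law of finitely many realisations converges in probability, in the Wasserstein-2 metric, to the joint law of the variables. The data realise $\zeta$.*

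*(iii) $AU^N$ realises $\mathbf AU$, where $\mathbf A=a\otimes I$.*

The proof is in Appendix B. By (ii), realisation commutes with coordinatewise maps that have linear growth and are almost surely continuous under the limit law.

The tensor structure gives
$$\langle U,\mathbf AU\rangle\ge\delta\|U\|^2\qquad\text{for all }U\in\mathcal H. \tag{4}$$
The matrix $A+A^T$ may have a positive fraction of negative eigenvalues even when $\delta>0$. Inequality (4) says that coordinatewise operations and multiplication by $A$ do not produce vectors on which the quadratic form is macroscopically negative.

### B. Effective process

For large $|\omega|$ let $r_\omega=(\omega+a)^{-1}\in H$. We use $g=\tau(r_\omega)=\omega^{-1}-u\omega^{-2}+\cdots$ as a local coordinate, and set
$$e(g)=r_\omega/g,\qquad \tilde e(g)=(e(g)-1)/g,\qquad V(g)=1/g-\omega .$$
These functions are analytic near $g=0$, with $V(0)=u$ and $\tilde e(g)\in H_0$. Since $ar_\omega=1-\omega r_\omega$,
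$$e=1+g\tilde e,\qquad ae=Ve-\tilde e. \tag{5}$$
The same identities hold on any connected domain to which the functions continue.

Let $G$ be a real $m\times m$ matrix with spectrum in such a domain, and let $k\in\mathcal K^m$. Using the holomorphic functional calculus, put $U=e(G)k\in\mathcal H^m$ and $\eta=\tilde e(G)k\in\mathcal G^m$. We call $U$ a *closed column*, with *response* $G$ and *noise* $\eta$. By (5),
$$U=k+G\eta,\qquad \mathbf AU=V(G)U-\eta. \tag{6}$$
This is the usual splitting of the interaction into memory and Gaussian noise.

A closed column can be *extended* by any square-integrable function $U'$ of $(\zeta,\eta)$. Indeed, the projection of $U'$ on $\mathcal G$ has the form $\sum_j\gamma_j\eta_j$. Append the row $(\gamma,0)$ and a zero column to $G$, and append the projection of $U'$ on $\mathcal K$ to $k$. Triangularity leaves the old entries unchanged, and by (6) the new entry is $U'$.

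### C. Stability analysis

**Proposition 2.** *Let $U_*$ be a closed column of length one, with noise $\eta_*$. Suppose that $U_*$, $K$ and $X_{\rm in}\ge0$ are functions of $(\zeta,\eta_*)$, bounded in modulus by $C(1+|\eta_*|)$. Let $X^*\in\mathcal H$ satisfy $\min(X^*,\mathbf AX^*-K)=0$ and*
$$\mathcal L=\mathbb E\,[X_{\rm in}-X^*+X^*\log(X^*/X_{\rm in})]<\infty .$$
*Suppose that, for some $\delta'>0$:*

**(D)** *$\langle U,\mathbf AU\rangle\ge\delta'\|U\|^2$ on the span of $X^*$ and of any column obtained by repeatedly extending $U_*$ with variables that vanish on $\{X_{\rm in}=0\}$.*

*Take (1) with a realisation of $K$, started at a non-negative realisation of $X_{\rm in}$. Then the solution relaxes to a realisation of $X^*$, and $j(\infty)\le\mathcal L/\delta'$.*

*Proof.* Fix $T$. For large $R$, choose a concave, non-decreasing $C^1$ function $\psi\le2R$ with $\psi(y)=y$ on $[0,R]$. Put $\Psi(y)=\int_0^y\psi(y')\,dy'/y'$, so that
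$$0\le y\psi'(y)\le\psi(y)\le\Psi(y)\le y .$$
Consider the truncated flow
$$\dot\ell=K-\mathbf AX,\qquad X=\psi(y),\qquad y=X_{\rm in}e^{\ell},\qquad \ell(0)=0. \tag{7}$$
This is a globally Lipschitz equation in $\mathcal H$. By (6), its Euler iterates successively extend $U_*$, and they vanish where $X_{\rm in}$ does. Passing to the limit, (D) applies to $X(t)$ and to $X(t)-X^*$.

From $\frac d{dt}\mathbb E\Psi(y)=\langle X,K-\mathbf AX\rangle\le\|K\|\|X\|-\delta'\|X\|^2$ we obtain
$$\sup_{t\le T}\mathbb EX(t)+\int_0^T\|X\|^2dt+\|\ell(T)\|\le C, \tag{8}$$
with $C$ independent of $R$. The equilibrium condition gives $\langle X-X^*,\mathbf AX^*-K\rangle\ge0$. Hence
$$\frac d{dt}\mathbb E[\Psi(y)-X^*\ell]=\langle X-X^*,K-\mathbf AX\rangle\le-\delta'\|X-X^*\|^2 .$$
On $\{y\le R\}$ we have $\Psi(y)-X^*\ell\ge X^*-X^*\log(X^*/X_{\rm in})$. The complementary event has probability at most $C/R$. By (8) and Cauchy–Schwarz, the expectation of $X^*|\ell(T)|$ on that event tends to zero. Therefore
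$$\limsup_{R\to\infty}\int_0^T\|X-X^*\|^2dt\le\mathcal L/\delta' .$$

Let $x'$ solve the same truncated equation with $N$ species. Euler approximation and Proposition 1 show that $x'(t)$ realises $X(t)$, uniformly on $[0,T]$. Appendix C proves that, w.h.p., the true solution exists on $[0,T]$ and
$$\int_0^T\|x-x'\|_N^2\,dt\le Ce^{-R^2/C}. \tag{9}$$
Letting $R\to\infty$ gives (R1), with the stated bound.

Finally, $N^{-1}\sum_i|\dot x_i|\le C(1+\|x-x^*\|_N^2)$, with $C$ independent of time. Put $J=\int_t^{t+1}\|x-x^*\|_N^2$. For any $0<\epsilon\le1$, comparison with the best time in $[t,t+\epsilon]$ gives
$$N^{-1}\sum_i|x_i(t)-x_i^*|\le\sqrt{J/\epsilon}+C(\epsilon+J).$$
Since $j(t+1)-j(t)\to0$, (R2) follows. ∎

**Theorem 1.** *Let $A$ be a mean-field ensemble with $\delta>0$. Let $(b_i,y_i,x_i(0))$ be i.i.d. with a fixed bounded law, independent of $A$, with $x_i(0)$ bounded below by a positive constant. Put $K=b+Ay$. Then the solution of (1) relaxes to an asymptotic equilibrium $x^*$ that does not depend on $x(0)$. If $b=0$ and $y\ge0$, one can take $x^*=y$.*

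The choice $y=0$ gives independent carrying capacities, and extinctions may then occur. The choice $b=0$, $y>0$ is May's setting of a prescribed feasible equilibrium.

*Proof.* Let $(B,Y,X_{\rm in})=\zeta$. Then $Y\in\mathcal K$ is a closed column with response $0$, and $K=B+uY-\eta_*$.

By (4), the map $X\mapsto(X+\epsilon(K-\mathbf AX))_+$ is a contraction of $\mathcal H$ for $\epsilon=\delta/L^2$. Its fixed point is the unique solution of $\min(X^*,\mathbf AX^*-K)=0$, and equals $Y$ if $B=0$ and $Y\ge0$. It is realised by a slowly growing number of steps of the same iteration in $\mathbb R^N$, started at zero. That realisation does not involve $x(0)$. Condition (D) follows from (4), so Proposition 2 applies. ∎

## IV. The spectral edge and the phase diagram

### A. Symmetric interactions with non-reciprocal noise

Suppose that $a=h+w$, where $h$ is self-adjoint with compactly supported law $\mu$. Let $w$ be elliptic and free from $h$, with $\tau(ww^*)=s>0$, $\tau(w^2)=\Gamma s$ and $|\Gamma|\le1$. Concretely, for every word $M$ in $h,w,w^*$,
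$$\tau(wM)=s\!\!\sum_{M=M'w^*M''}\!\!\tau(M')\tau(M'')+\Gamma s\!\!\sum_{M=M'wM''}\!\!\tau(M')\tau(M''). \tag{10}$$
One example is a Haar-rotated symmetric matrix plus an independent Gaussian elliptic matrix. Another is the model (2), as shown in Appendix A.

**Theorem 2.** *For every such $a$,*
$$\delta=\lambda=\theta-\Gamma s\int\frac{d\mu(t)}{t-\theta},\qquad \theta=\sup\Big\{x<\min\operatorname{supp}\mu:\ s\!\int\!\frac{d\mu(t)}{(t-x)^2}<1\Big\}. \tag{11}$$
*Consequently, for a mean-field ensemble with this limit, the conclusions of Theorem 1 hold whenever $\lambda>0$.*

The criterion is sharp over the carrying capacities allowed in Theorem 1. For $K=A\mathbf 1$, the equilibrium $\mathbf 1$ has Jacobian $-A$, and is linearly unstable in mean square when $\lambda<0$. The number (11) is the left edge of the Brown measure calculated in [13]. The new assertion is that it equals $\delta$.

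*Proof.* **Resolvent identities.** For large real $\omega,\omega'$, write $r,r'$ for the resolvents and $g,g'$ for their traces. Put $z=\omega-\Gamma sg$, and define $z'$ likewise. For a bounded function $b$ of $h$, (10) gives
$$\tau(wrb)=-\Gamma sg\,\tau(rb),\qquad \tau(wrr'^*b)=-\Gamma sg\,\tau(rr'^*b)-s\,\tau(rr'^*)\tau(r'^*b).$$
Combining these with $(\omega+h+w)r=1$ yields
$$\tau(rb)=\int\frac{b\,d\mu}{z+t},\qquad \langle r,r'\rangle=\frac{q}{1-sq},\qquad q=\int\frac{d\mu(t)}{(z+t)(z'+t)} . \tag{12}$$
Let $q_1$ be the last integral with an extra factor $t$. Since $g+g'=(z+z')q+2q_1$,
$$\langle r,ar'\rangle+\langle ar,r'\rangle=g+g'-(\omega+\omega')\langle r,r'\rangle=\frac{2q_1-(1+\Gamma)s(g+g')q}{1-sq}. \tag{13}$$

**A constraint on divided differences.** Shift $h$ so that $\theta=0$. Then $s\,t^{-2}d\mu$ has mass at most one. Complete it to a probability measure $\nu$ by an atom at $0$, and let $t_*=\int t\,d\nu$. We must show that $\delta\ge-\Gamma t_*\ge\lambda$.

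Finite sums $f=\sum_jc_jr_{\omega_j}$ with large positive $\omega_j$ are dense in $H$. The kernel $(1-sq)^{-1}=\sum_n(sq)^n$ is positive, so there are Euclidean vectors $y_j$ with $y_i\cdot y_j=(1-sq_{ij})^{-1}$. Define
$$v(t)=\sum_j\frac{c_jy_j}{z_j+t},\qquad t\ge0,$$
and write $v[t,t']=(v(t)-v(t'))/(t-t')$, extended continuously to $t=t'$. Equations (12) and (13) become
$$\|f\|^2=\int|v|^2d\mu,\qquad \langle f,af\rangle=\int t|v|^2d\mu+(1+\Gamma)s\iint v(t')\cdot v[t,t']\,d\mu\,d\mu . \tag{14}$$
Since $sq/(1-sq)=(1-sq)^{-1}-1$, we also have, for every $t'\ge0$,
$$s\int|v[t,t']|^2d\mu(t)=|v(t')|^2-\Big(\sum_j\frac{c_j}{z_j+t'}\Big)^2\le|v(t')|^2 .$$

Put $\varphi(t)=tv(t)$ and $\Phi=|\varphi|^2$. Because $t\,v[t,t']=\varphi[t,t']-v(t')$, the last inequality says
$$2\int v(t')\cdot\varphi[t,t']\,d\nu(t)\ge\int|\varphi[t,t']|^2d\nu(t).$$
Now $\Phi[t,t']=2t'\,v(t')\cdot\varphi[t,t']+(t-t')|\varphi[t,t']|^2$. It follows that
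$$\mathcal D\Phi(t'):=\int\Phi[t,t']\,d\nu(t)\ge\int t\,|\varphi[t,t']|^2d\nu(t)\ge0\qquad(t'\ge0). \tag{15}$$

**The lower bound on $\delta$.** Substitute $s\,d\mu=t^2d\nu$ in (14) and symmetrise the double integral. This gives
$$s\big(\langle f,af\rangle+\Gamma t_*\|f\|^2\big)=\operatorname{Cov}_\nu(t,\Phi)+\frac{1+\Gamma}2\iint tt'\,\Phi[t,t']\,d\nu\,d\nu .$$
Since $\operatorname{Cov}_\nu(t,\Phi)=\frac12\iint(t-t')^2\Phi[t,t']\,d\nu\,d\nu$, the right side equals
$$\frac{1-\Gamma}2\operatorname{Cov}_\nu(t,\Phi)+\frac{1+\Gamma}2\int t^2\,\mathcal D\Phi\,d\nu .$$
The second term is non-negative by (15).

For the first term, let $m(x)=\int d\nu(t)/(x-t)$. Nevanlinna's representation gives
$$\frac1{m(x)}=x-t_*-\int\frac{d\nu_1(t)}{x-t},$$
where $\nu_1$ is a positive measure on the convex hull of $\operatorname{supp}\nu$. We claim that
$$\operatorname{Cov}_\nu(t,\Phi)=\int\mathcal D\Phi\,d\nu_1 .$$
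For $\Phi(t)=1/(x-t)$, both sides equal $(x-t_*)m(x)-1$. Cauchy's formula extends the identity to every $\Phi$ analytic near the hull, including ours. By (15) the covariance is non-negative, and so $\delta\ge-\Gamma t_*$.

**The upper bound on $\lambda$.** Suppose that $\lambda>-\Gamma t_*$. Then $r_\omega=\int_0^\infty e^{-\omega t}e^{-ta}dt$ continues analytically, in the complexification of $H$, to a half-plane containing $\omega_0=\Gamma t_*$. So does $z(\omega)$.

For $z>0$, the function $z+\Gamma s\int d\mu/(z+t)$ increases from $\omega_0$ to infinity. By (12) and analyticity, its inverse is $z(\omega)$. Hence $z(\omega_0)=0$.

Let $\bar r_\omega$ be the orthogonal projection of $r_\omega$ on the functions of $h$. The identities (12) continue in the form
$$(z+t)\,\bar r_\omega(t)=1,\qquad \|r_\omega\|^2=\|\bar r_\omega\|^2(1+s\|r_\omega\|^2).$$
By the open mapping theorem, $s\int|z+t|^{-2}d\mu<1$ for all $z$ near $0$. Intervals of length $\epsilon$ near $0$ therefore have $\mu$-mass $O(\epsilon^2)$, so $\mu$ vanishes near $0$. Taking $z$ slightly negative now contradicts $\theta=0$.

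Thus $\lambda\le-\Gamma t_*\le\delta\le\lambda$. ∎

### B. The niche-overlap model

Define the increasing functions
$$\beta(g)=g^2\Big[\frac p{(1+g)^2}+s\Big],\qquad Q(g)=p\Big[1-\frac1{(1+g)^2}\Big]+(1+\Gamma)sg\qquad(g\ge0).$$
For $0<\phi\le1$, let $\chi_\phi$ solve $\beta(\chi_\phi)=\phi$, and put
$$u_\phi=Q(\chi_\phi)=\frac{\phi}{\chi_\phi}+\frac{p\chi_\phi}{1+\chi_\phi}+\Gamma s\chi_\phi . \tag{16}$$
This is continuous and strictly increasing in $\phi$. The phase boundary predicted in [7] is $u=u_{1/2}$.

For (2), $\mu$ is the Marchenko–Pastur law with rate $p$, shifted by $u-p$. Its transform $g=\int d\mu/(z+t)$ satisfies $z=1/g-u+p-p/(1+g)$. Using $q=(g-g')/(z'-z)$ in (12), we obtain
$$V(g)=u-\frac{pg}{1+g}-\Gamma sg,\qquad \langle e(g),e(g')\rangle=\Big[1-\frac{p\,gg'}{(1+g)(1+g')}-s\,gg'\Big]^{-1}. \tag{17}$$
At $z=z'$, the equation $sq=1$ is $\beta(g)=1$. Theorem 2 therefore gives
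$$\delta=\lambda=u-u_1, \tag{18}$$
and Theorem 1 applies for all $u>u_1$.

The classical criterion [2] can fail in this range. The symmetric part of $a$ is of the same type, with $(s,\Gamma)$ replaced by $(s(1+\Gamma)/2,1)$. Call its threshold $u_{\rm sym}$. If $u<u_{\rm sym}$, there is a polynomial $M$ in $A+A^T$ with $\tau(AM^2)<0$. By (A2), w.h.p. every diagonal entry of $AM^2$ is negative. Hence $\operatorname{tr}(M\Lambda AM)<0$ for every positive diagonal $\Lambda$, and no rescaling of $A$ is dissipative.

For example, $\alpha=1$, $c=1/2$ and $\Gamma=0$ give
$$u_{1/2}\approx0.80,\qquad u_1\approx1.05,\qquad u_{\rm sym}\approx1.33 .$$

## V. Reduced interaction matrix and stability of the survivors

We now take the model (2) with $K_i\equiv1$. Let $f_n(\Delta)=\mathbb E[(\Delta+z)^n;\,z>-\Delta]$, where $z$ is standard normal. With the sign of the response reversed, the fixed-point equations of [7] read
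$$\phi=f_0(\Delta),\qquad \beta(\chi)=\frac{\phi^2}{f_2(\Delta)},\qquad V(\chi)=\frac\phi\chi=:v . \tag{19}$$
The first two determine $\phi$ and $\chi$ continuously from $\Delta>0$, and the third then determines $u$. This value tends to $u_{1/2}$ as $\Delta\to0$, and to infinity as $\Delta\to\infty$. Hence (19) has a solution with $\Delta,\chi>0$ for every $u>u_{1/2}$.

**Theorem 3.** *Let $0<c<1$, $K_i\equiv1$ and $u>u_{1/2}$, and fix such a solution of (19).*

*(a) There is an asymptotic equilibrium $x^*$, determined by $A$, whose empirical law converges to that of $(1+z/\Delta)_+/v$. Its support $S$ satisfies $|S|/N\to\phi$ in probability.*

*(b) The reduced matrix $A_S$ has both margins (3) equal to $u-u_\phi>0$. As $u\downarrow u_{1/2}$, the margins tend to zero, $\phi\to1/2$, and the mean abundance diverges.*

*(c) Let $x_i(0)=\kappa_ix_i^*+\iota_i$. Here the pairs $(\kappa_i,\iota_i)$ are i.i.d. with a fixed bounded law, independent of $A$, with $\iota_i\ge0$ and $\kappa_i$ bounded below by a positive constant. Put*
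$$\phi'=\phi+(1-\phi)\,\mathbb P(\iota_i>0).$$
*If $u>u_{\phi'}$, the solution relaxes to $x^*$.*

The condition in (c) always holds when the invading fraction $\mathbb P(\iota_i>0)$ is zero or sufficiently small. The amplitudes $\kappa_i$ and $\iota_i$ need not be small.

### A. Fixed point analysis

Put $b(g)=(\sqrt p\,g/(1+g),\sqrt s\,g)$. By (17), the assignment $e(g)\mapsto\bigoplus_{n\ge0}b(g)^{\otimes n}$ extends to an isometry on $H$. Since $f_2=f_0+\Delta f_1>\phi$, we have $|b(\chi)|^2=\beta(\chi)<1$. Thus $e(g)$ continues analytically to a neighbourhood of $[0,\chi]$, and (5) and (17) persist there. In particular,
$$\langle\tilde e(g),\tilde e(g')\rangle=\Big[\frac p{(1+g)(1+g')}+s\Big]\langle e(g),e(g')\rangle,\qquad \|\tilde e(\chi)\|^2=\frac{v^2}{f_2-\phi^2}. \tag{20}$$

*Proof of (a).* The construction is in the spirit of Bolthausen's iteration [14]. On the complete metric space $\{\eta\in\mathcal G:\|\eta\|=1/\Delta\}$, define
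$$F(\eta)=\frac{(1+\eta)_+-\phi\eta}{v},\qquad \mathcal T\eta=\tilde e(\chi)\otimes F(\eta).$$
Gaussian integration by parts gives $F(\eta)\in\mathcal K$ and $\|F(\eta)\|^2=(f_2-\phi^2)/(v\Delta)^2$. By (20), $\mathcal T$ maps the space to itself.

Expand $F$ in Hermite polynomials, and use $1-\rho^n\le n(1-\rho)$ for the correlation $\rho$ of $\eta$ and $\eta'$. This gives
$$\|F(\eta)-F(\eta')\|^2\le\mathbb E[F'(\eta)^2]\,\|\eta-\eta'\|^2=\frac{\phi(1-\phi)}{v^2}\|\eta-\eta'\|^2 .$$
The squared Lipschitz constant of $\mathcal T$ is therefore at most $(\phi-\phi^2)/(f_2-\phi^2)<1$.

Let $\eta_*$ be the fixed point. Then $X^*=e(\chi)\otimes F(\eta_*)$ is a closed column with noise $\eta_*$, and (6) gives
$$X^*=(1+\eta_*)_+/v,\qquad \mathbf AX^*-1=(-1-\eta_*)_+ .$$
Starting the iteration at a multiple of $\tilde e(\chi)\otimes1$ shows that $\eta_*$ has a realisation depending only on $A$. We take $x^*=(1+\eta_*^N)_+/v$. ∎

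### B. The edge of the reduced spectrum

For a closed column, write $\mathsf C=\mathbb E[UU^T]$ and $Z=(I+G)^{-1}$. Applying Cauchy's formula in both variables of (20) gives
$$\mathbb E[\eta\eta^T]=p\,Z\mathsf CZ^T+s\,\mathsf C, \tag{21}$$
which is the noise covariance found in [7].

*Proof of (b).* Add an independent fair sign $\sigma$ to the data, and write $1_S=1\{\eta_*>-1\}$. Put $U_0=1_S\sigma$ and $U_{n+1}=1_S\mathbf AU_n$. Averaging their realisations over the signs shows that
$$N^{-1}\operatorname{tr}\big[A_S^n(A_S^m)^T\big]\to\langle U_n,U_m\rangle\quad\text{in probability}.$$

Extend the column $X^*$ by $U_0,U_1,\dots$. We claim that
$$U_n=1_S\Big(\gamma\sigma+\sum_{m<n}\gamma_m\eta_m\Big)$$
with deterministic coefficients, and that all $\eta_m$ are independent of $\eta_*$. Suppose this holds for $U_n$ and for $\eta_0,\dots,\eta_{n-1}$. Then $U_n$ is orthogonal to $X^*$, and its projection on $\mathcal G$ is $\phi\sum_m\gamma_m\eta_m$. Thus $G$ and $\mathsf C$ have no entries linking $X^*$ to the rest of the column. By (21), $\eta_n$ is independent of $\eta_*$, and (6) gives the claimed form of $U_{n+1}$.

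This recursion for the coefficients, for $G$ and for $\mathsf C$ involves $S$ only through $\phi$. It is unchanged if $S$ is replaced by an independent random set of density $\phi$. For such a set, $(N/|S|)A_S$ is again a matrix of the form (2), with limiting parameters $(u,p,s)/\phi$. By (18), both margins of $A_S$ equal $u-u_\phi$.

Since $\beta(\chi)<\phi$, we have $\chi<\chi_\phi$. On $(0,\chi_\phi)$, the derivative of $\phi/g+pg/(1+g)+\Gamma sg$ is at most $(\beta(g)-\phi)/g^2<0$. Comparing (19) with (16) gives $u>u_\phi>u_{1/2}$.

As $u\downarrow u_{1/2}$, this forces $\phi\to1/2$, $\Delta\to0$ and $\chi\to\chi_{1/2}$. The mean abundance $\chi f_1/(\phi\Delta)$ then diverges. ∎

### C. Recovery from finite disturbances

*Proof of (c).* We apply Proposition 2 with $U_*=X^*$ and $X_{\rm in}=\kappa X^*+\iota$. Only (D) needs proof.

Let $S'=\{X_{\rm in}>0\}$. For a unit vector $\xi\in\mathcal G$ having correlation $\rho$ with $\eta_*$,
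$$\mathbb E[\xi^21_S]=\phi-\rho^2\Delta\,e^{-\Delta^2/2}/\sqrt{2\pi}\le\phi .$$
Since $\iota$ is independent of $\mathcal G$, we get $\mathbb E[\xi^21_{S'}]\le\phi'$. By Cauchy–Schwarz, a variable supported on $S'$ has at most a fraction $\phi'$ of its squared norm in $\mathcal G$.

Let $U$ be a column as in (D). All its entries, including $X^*$, are supported on $S'$. On row vectors $l$, use the semi-inner product $(l,l')=l\mathsf Cl'^T$, so that $|l|=\|lU\|$. By (6) and (21), the preceding bound reads
$$p\,|lGZ|^2+s\,|lG|^2\le\phi'\,|l|^2 . \tag{22}$$
Since $s>0$, the operator seminorm $\gamma$ of $l\mapsto lG$ is finite. From $l=lZ+lZG$ we obtain $|lZ|\ge|l|/(1+\gamma)$ for every $l$. Apply this to $lG$ in (22) and take the supremum over $l$. The result is $\beta(\gamma)\le\phi'$, that is, $\gamma\le\chi_{\phi'}$.

Equations (6), (17) and (21) now give
$$\begin{aligned}\langle lU,\mathbf A\,lU\rangle&=(l,lV(G))-p\,(lGZ,lZ)-s\,(lG,l)\\&=(u-p)|l|^2+p\,|lZ|^2-(1+\Gamma)s\,(l,lG)\\&\ge(u-Q(\gamma))\,|l|^2\ \ge\ (u-u_{\phi'})\,|l|^2 .\end{aligned}$$
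This is (D), with $\delta'=u-u_{\phi'}$. ∎

Table I collects the results for the model of [7].

| Range | What is proved for $0<c<1$ and $K_i\equiv1$ |
|---|---|
| $u>u_1$ | Relaxation to the predicted equilibrium from the i.i.d. initial data of Theorem 1 |
| $u>u_{1/2}$ | The predicted equilibrium exists and recovers from the disturbances of Theorem 3(c) |
| $u\downarrow u_{1/2}$ | The reduced bulk edge tends to zero and the mean abundance diverges |

*Table I. For $u>u_1$, the equilibria of Theorems 1 and 3 coincide, by uniqueness in $\mathcal H$.*

## VI. Discussion

The classical theory asks a non-reciprocal matrix to be dissipative in every direction. In a mean-field ensemble, a trajectory started independently of the matrix tests only the directions described by $H\otimes\mathcal K$. For symmetric interactions with free elliptic noise, Theorem 2 shows that none of these directions is worse than the spectral edge. This holds whatever the shape of the spectrum. For the niche-overlap model, Theorem 3 gives the corresponding statement after extinctions, with the reduced matrix in place of the full one.

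These results do not establish the entire phase diagram of [7]. For $u_{1/2}<u\le u_1$ we have not proved relaxation from a state in which all species are present, nor excluded other attractors. We have not treated the divergence for $u<u_{1/2}$. Our order of limits also leaves open the long-time behaviour at fixed $N$, and the margins (3) do not detect isolated eigenvalues.

It would also be interesting to understand ensembles with $\delta<0<\lambda$. By Theorem 1, they are, apart from the borderline $\delta=0$, the only mean-field ensembles in which a pool satisfying May's criterion could fail to relax from such initial data.

## Appendix A: Verification of the ensemble assumptions

Write the matrix (2) as $A=(u-P/N)I+W+E$. Here $W=\xi\xi^T/N$, $E_{ii}=0$ and $E_{ij}=(c_{ij}/c-1)W_{ij}$. Reversing all traits of a species proves (A1).

**Norms.** All moments of $\|W\|$ are bounded, and each $\sqrt N\,W_{ij}$ with $i\ne j$ is uniformly sub-Gaussian. We use the following bound [15, Cor. 3.12 and Rem. 3.13]. Suppose a symmetric $n\times n$ matrix has independent centred entries bounded by $\sigma_*$, and row sums of variances at most $\sigma^2$. Then its norm exceeds $C\sigma+t$ with probability at most $ne^{-t^2/(C\sigma_*^2)}$.

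Given the traits, apply this to the symmetric dilations of the two triangular parts of $E$. We have $\sigma\le C\|W\|$ and $\sigma_*\le C\max_{i\ne j}|W_{ij}|$. Hence $\|E\|$ is bounded w.h.p. and has bounded moments.

**Entries.** Let $M$ be a word in $W,E,E^T$. Its entries are polynomials of bounded degree in independent variables with fixed finite laws. By hypercontractivity [16], every $L^q$ norm of such a polynomial is at most a constant times its $L^2$ norm. Exchangeability gives
$$\mathbb EM_{12}^2\le\mathbb E\|M\|^2/(N-1)=O(1/N).$$

For $M_{11}$ we may fix all traits of species 1 to be $+1$, since reversing a trait in all species changes neither $W$ nor $E$. The remaining randomness consists of the independent blocks $(\xi_j,(c_{ij},c_{ji})_{i<j})$, $j\ge2$.

Let $M^{(j)}$ be obtained by inserting, between consecutive factors of $M$, the projection that deletes coordinate $j$. Then $M^{(j)}_{11}$ does not depend on block $j$. The difference $M_{11}-M_{11}^{(j)}$ is a bounded sum of products, each containing two off-diagonal entries of words. Its $L^2$ norm is therefore $O(1/N)$. The Efron–Stein inequality gives $\operatorname{Var}M_{11}=O(1/N)$. Hypercontractivity and a union bound now prove the entry estimates in (A2).

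**Limit.** Condition on the traits, and expand $M_{ji}$ to first order in $(E_{ij},E_{ji})$. This gives
$$\mathbb E[E_{ij}M_{ji}]=\frac{1-c}c\,\mathbb E\Big[W_{ij}^2\Big(\frac{\partial}{\partial E_{ij}}+\Gamma\frac{\partial}{\partial E_{ji}}\Big)M_{ji}\Big]+O(N^{-3/2}).$$
The first derivative acting on a factor $E^T$, or the second acting on a factor $E$, produces $M'_{jj}M''_{ii}$. All other terms contain two off-diagonal entries and are negligible. Diagonal entries concentrate, and $N\frac{1-c}c\mathbb EW_{ij}^2\to s$. Summing over $i\ne j$ and dividing by $N$ gives (10). Together with cyclicity, transposition and the Marchenko–Pastur law, this recursion determines the limit of every trace.

**Small subcommunities.** Fix $\epsilon>0$. Split $E=E'+E''$, where $E'$ keeps the entries with $|W_{ij}|\le L'/\sqrt N$. Given $\xi_i$, the $W_{ij}$ with $j\ne i$ are independent. Bernstein's inequality therefore makes all row sums of variances of $E''$ small when $L'$ is large. The norm bound above then gives $\|E''\|\le\epsilon$ w.h.p.

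For a fixed unit vector $x$, the inequalities of Bernstein and Hoeffding give
$$\mathbb P\big(|x\cdot(W-(P/N)I+E')x|>\epsilon\big)\le Ce^{-N/C}.$$
The unit vectors with at most $\epsilon_0N$ non-zero entries have $1/4$-nets of total size at most $\binom N{\lfloor\epsilon_0N\rfloor}9^{\epsilon_0N}$. A union bound, with $\epsilon$ and then $\epsilon_0$ small, proves (A3).

For $OBO^T$, condition (A1) is immediate. Entries and quadratic forms of words are Lipschitz functions of $O$. Concentration on the orthogonal group and the same nets give (A2) and (A3).

## Appendix B: Construction of the limit space

We use the following case of [11, Definition 5 and Theorem 2].

> Let $\Psi_1,\dots,\Psi_T$ be deterministic matrices of bounded norm, with $N^{-1}\operatorname{tr}\Psi_t\Psi_{t'}^T\to\Omega_{tt'}$. Suppose that, for every $\epsilon>0$, the entries of $\Psi_t$ and of $\Psi_t\Psi_{t'}^T-N^{-1}\operatorname{tr}(\Psi_t\Psi_{t'}^T)I$ are $O(N^{-1/2+\epsilon})$. Let $D$ be a uniform diagonal sign matrix, independent of the bounded i.i.d. data. For Lipschitz $F_t$, acting coordinatewise, put
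> $$z^t=D\Psi_tD\,F_t(z^1,\dots,z^{t-1},\zeta).$$
> Let $(Z_t)$ be centred Gaussian and independent of $\zeta$, with $\mathbb EZ_tZ_{t'}=\Omega_{tt'}\mathbb E[F_tF_{t'}]$. If $\mathbb E[Z_{t'}F_t]=0$ for all $t'<t$, then the empirical law of $(z^1,\dots,z^T,\zeta)$ converges in probability, in the Wasserstein-2 metric, to that of $(Z_1,\dots,Z_T,\zeta)$.

Start with $\mathcal K_0=L^2(\zeta)$. Given $\mathcal K_n$, adjoin independent Gaussians so as to represent $H_0\otimes\mathcal K_n$ isometrically as a Gaussian space $\mathcal G_n$, extending the previous representation. Put
$$\mathcal K_{n+1}=L^2(\zeta,\mathcal G_n)\ominus\mathcal G_n .$$
The new Gaussians are independent of all earlier variables, so $\mathcal K_n\subset\mathcal K_{n+1}$. Taking closed unions proves (i).

A *program* is a finite sequence $Z_t=f_t\otimes k_t$. Here each $f_t\in H_0$ is a polynomial, and $k_t=F_t(Z_1,\dots,Z_{t-1},\zeta)\in\mathcal K$ with $F_t$ Lipschitz. Call a variable *simple* if it is a Lipschitz function of $\zeta$ and a program.

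Programs can be concatenated, so Lipschitz functions of simple variables are simple. The projection of a simple variable on $\mathcal G$ is a combination of its $Z_t$, so its projection on $\mathcal K$ is simple too. Induction on $n$ now shows that simple variables are dense in $\mathcal H$.

Realise a program by $z^t=f_t(A)F_t(z^1,\dots,z^{t-1},\zeta)$. By (A1), we may write $A=DA'D$, with $A'$ distributed as $A$ and $D$ independent and uniform. Every subsequence has a further subsequence along which the estimates (A2) for $A'$ hold almost surely. Condition on $A'$ and apply the quoted theorem to
$$\Psi_t=f_t(A')-N^{-1}\operatorname{tr}f_t(A')\,I .$$
The subtracted scalar tends to zero, and the orthogonality hypothesis holds because $k_t\in\mathcal K$. This proves (ii) for simple variables. Concatenation shows that different programs for one variable give asymptotically equal realisations.

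Write a simple variable as $U=k+\sum_t\gamma_tf_t\otimes k_t$, with $k\in\mathcal K$ simple. Then
$$\mathbf AU=a\otimes k+\sum_t\gamma_t(af_t)\otimes k_t .$$
Splitting $a$ and each $af_t$ into a constant and an element of $H_0$ shows that $\mathbf AU$ is simple and is realised by $AU^N$.

For general $U$, choose simple $U_m\to U$ and set $U^N=U^N_{m(N)}$, with $m(N)\to\infty$ sufficiently slowly. Since $\|A\|\le L$ w.h.p., (ii) and (iii) pass to the limit. ∎

## Appendix C: Removal of the truncation

We prove (9). Constants may depend on $T$, but not on $R$ or on the Euler step $\epsilon$. Note that $u>0$ by (A3). The use of discretisation and exponentially weighted response bounds is familiar from rigorous mean-field theory for Lipschitz flows [17]. Here the bounds must be uniform in the Lipschitz constant.

### 1. The response

Let $X_n$, $n\epsilon\le T$, be the Euler iterates of (7). Take $\epsilon$ so small that $2\epsilon uR\le1$ and that the iterates satisfy (8), say with $\mathbb EX_n\le\bar X$.

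The response of the column $(U_*,X_0,X_1,\dots)$ has diagonal blocks $\chi$ and $G_0$, where $\chi$ is the response of $U_*$ and $G_0$ is strictly lower triangular. Write $g_*$ for its lower-left block, taking $g_*=0$ if $\eta_*=0$. By (6),
$$\ell_{n+1}=\ell_n+\epsilon\Big(K+\eta_n-uX_n-\sum_{m<n}M_{nm}X_m-d_nU_*\Big). \tag{23}$$
Here $M=V(G_0)-uI$ and $d=V_\chi(G_0)g_*$, with $V_\chi(g)=(V(g)-V(\chi))/(g-\chi)$. Integration by parts against Gaussians orthogonal to $\eta_*$ shows that we may choose $(G_0)_{nm}=\mathbb E\,\partial X_n/\partial\eta_m$.

Fix $m$. Put $r_n=\epsilon^{-1}\partial\ell_n/\partial\eta_m$ and $D_n=\partial X_n/\partial\ell_n\in[0,X_n]$. Then $r_n=0$ for $n\le m$, $r_{m+1}=1$, and for $n>m$,
$$|r_{n+1}|\le(1-\epsilon uD_n)|r_n|+\epsilon\sum_{j<n}|M_{nj}|D_j|r_j| .$$
Let $\hat g_j$ and $\hat m_j$ be the largest moduli on the $j$-th subdiagonals of $G_0$ and $M$. With $I_n=\epsilon\sum_{j<n}D_j|r_j|$, summation gives
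$$|r_n|+uI_n\le1+\sum_{j\ge1}\hat m_jI_{n-j} .$$
By induction, $|r_{m+j}|+uI_{m+j}\le\rho_j$, where
$$\rho_j=1+u^{-1}\sum_{0<i<j}\hat m_i\rho_{j-i}.$$
Hence $\hat g_j\le\epsilon\bar X\rho_j$.

Write $V(g)=\sum_kV_kg^k$ and $\hat g(z)=\sum_j\hat g_jz^j$. Choose $g_0>0$ inside the disc of convergence, with $\sum_{k\ge1}|V_k|g_0^k\le u/2$. Put $\gamma=4\bar X/g_0$.

Suppose that $0\le z\le e^{-\gamma\epsilon}$ and $\hat g(z)\le g_0$. Then $\sum_j\hat m_jz^j\le u/2$, and so
$$\rho_jz^j\le2,\qquad \hat g(z)\le\epsilon\bar X\,\frac{2z}{1-z}\le\frac{g_0}2 .$$
By continuity from $z=0$, these bounds hold at $z=e^{-\gamma\epsilon}$. The entries of $G_0^k$ are therefore at most $2\epsilon\bar Xe^{\gamma T}g_0^{k-1}$ in modulus. All off-diagonal entries of $G_0$, $M$ and $V_\chi(G_0)$ are thus bounded by $C\epsilon$.

From (6) we now obtain
$$\begin{aligned}|g_{*n}|\,\|\eta_*\|&\le\|X_n\|+C\epsilon\sum_{m<n}\|\eta_m\|,\\ |d_n|&\le C|g_{*n}|+C\epsilon\sum_{m<n}|g_{*m}|,\\ \|\eta_n\|&\le C(1+\|X_n\|+|d_n|).\end{aligned}$$
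Gronwall's inequality and (8) give $\|\eta_n\|+|d_n|\le C(1+\|X_n\|)$.

### 2. Gaussian tails

Write $\dot\ell=F-uX$, and let $\|\cdot\|_{\rm sg}$ be the sub-Gaussian norm. Letting $\epsilon\to0$ in (23) and using Fatou's lemma gives
$$|F(t)|\le\Theta(t)+C\int_0^tX,\qquad \|\Theta(t)\|_{\rm sg}\le C(1+\|X(t)\|).$$

First, $\frac d{dt}\log(1+y)\le|F|-uX+u$. Gronwall's inequality then yields
$$\int_0^TX\le C\Big(1+X_{\rm in}+\int_0^T\Theta\Big).$$
By (8), it follows that $\|F(t)\|_{\rm sg}\le C(1+\|X(t)\|)$.

Next, $\frac d{dt}\Psi(y)=X(F-uX)\le F^2/(4u)$. Hence
$$\|X(t)\|\le\|X_{\rm in}\|+C\int_0^T\|F\|_{\rm sg}^2\,dt\le C,$$
and so $\|F(t)\|_{\rm sg}\le C$.

Finally, for an integer $q\ge2$, differentiating $\int_0^y\psi(y')^{q-1}dy'/y'$ gives
$$u\int_0^TX^q\le X_{\rm in}^{q-1}+\int_0^TX^{q-1}|F| .$$
By Hölder's inequality, the norm of $X$ in $L^q(dt\otimes\mathbb P)$ is at most $C\sqrt q$. Thus $X$ and $\dot\ell$ are sub-Gaussian under $dt\otimes\mathbb P$, uniformly in $R$.

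### 3. Comparison at finite $N$

Write $x=x(0)e^\ell$ for the true solution and $x'=\psi(x(0)e^{\ell'})$ for the truncated one. Put
$$d=\ell-\ell',\qquad z=x-\psi(x),\qquad \varrho=|\dot\ell'|\,1\{x'>R/2\ \text{or}\ |\dot\ell'|>R\}.$$
Then $\dot d=-A(z+\psi(x)-x')$ and $|\psi(x)-x'|\le2R|d|$. By the tail bounds and Proposition 1, w.h.p.
$$\int_0^T\|\varrho\|_N^2\,dt+N^{-1}\sum_i(x_i(0)-R)_+\le Ce^{-R^2/C}=:\epsilon_R .$$

If $z_i>0$, then $x_i'>R/2$ or $d_i\ge\log2$. This has two consequences. First, $|\dot\ell'|\le\varrho+2R|d|$ on the support of $z$. Second, for large $R$, that support has at most $\epsilon_0N$ elements as long as $\|d\|_N^2\le\epsilon_0/5$.

Until the latter bound is reached, the solution exists and (A3) applies to $z$. Therefore
$$\frac d{dt}\,\frac1N\sum_i[x_i-\Psi(x_i)]=\frac1N\,z\cdot(\dot\ell'+\dot d)\le-c_0\|z\|_N^2+\|z\|_N\big(CR\|d\|_N+\|\varrho\|_N\big).$$
Since $0\le x-\Psi(x)\le(x-R)_+$, integration gives
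$$\int_0^t\big(\|z\|_N^2+\|\dot d\|_N^2\big)\le CR^2\int_0^t\|d\|_N^2+C\epsilon_R .$$
Consequently
$$\|d(t)\|_N^2\le R\int_0^t\|d\|_N^2+\frac1R\int_0^t\|\dot d\|_N^2\le CR\int_0^t\|d\|_N^2+C\epsilon_R .$$
Gronwall's inequality gives $\|d(t)\|_N^2\le Ce^{CRT}\epsilon_R$, which is smaller than $\epsilon_0/5$ for large $R$. The solution therefore exists up to time $T$, and $|x-x'|\le z+2R|d|$ proves (9). ∎
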